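# Overbooking Attention: Stable Incentives for Content Creation with Unknown Spillovers

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative AI lets content creators build on one another's work. An attention mechanism is *stable* if it has a pure Nash equilibrium under all positive, complementary spillovers. The stable mechanisms proposed so far must be tuned to the entire spillover structure and to every creator's cost. We ask how much of this knowledge is needed.

Suppose that a creator's marginal effect on total quality is at most $\rho$ times the effect on her own quality, and that returns to scale have degree at most $k$. We give an anonymous stable mechanism that needs only the value of first-best welfare and approximates it within $O(k\rho^k)$, provided creators move to Pareto-better equilibria. The factor is 27 on every undirected spillover network with convex costs. If first-best welfare is known only up to a factor $R$, randomization gives $O(k\rho^k\log 2R)$.

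For fixed integer $k$, this is worst-case optimal up to a constant among all randomized stable mechanisms. The lower bound rests on a structural theorem that assumes nothing beyond stability: along any strictly increasing sequence of quality profiles, the creators' peak attention shares sum to at most 3.

## 1 Introduction

A platform pays its creators in user attention, and it has a fixed supply. When creators use generative models that draw on each other's content, one creator's effort also improves her competitors' work. The platform sees the resulting qualities, but not whose effort produced them.

Ohayon, Taitler, and Ben-Porat (2026) formalize this as the *Content Creation with Spillovers* (CCS) game. They show that winner-takes-all and Tullock contests can fail to have a pure Nash equilibrium (PNE), and pose the problem of maximizing welfare over mechanisms that always have one. Their *Provisional Allocation* (PRA) mechanisms reserve a share of attention for each creator and release it in proportion to her quality. Their algorithms take all quality and cost functions as input, and compete with the best PRA mechanism.

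A platform rarely has this input. Costs are private, and the influence of one creator on another passes through a model that the platform may not operate. Even with full information, the best PRA mechanism can be far from the best stable one. This leaves two questions. Can a stable mechanism approach the true optimum while knowing almost nothing about the creators? And what does stability itself rule out?

### 1.1 Our Contribution

We answer both questions with matching bounds. Our benchmark is the *first best*, $FB$: the highest welfare of an effort profile whose total cost the attention budget can cover.

**1) Overbooked Allocation Mechanisms.** We let the platform promise more attention than it has, and pay only while the realized claims fit in the budget. This family contains PRA, and all its members are stable. A member with a single rate for all creators already has strong guarantees.

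**Theorem 1 (Informal; see Theorem 4 and Corollary 1).** *Suppose that social returns are at most $\rho$ times private returns, and that returns to scale have degree at most $k$. A platform that knows only $FB$ can secure $FB/O(k\rho^k)$. If it knows $FB$ up to a factor $R$, it can secure $FB/O(k\rho^k\log 2R)$ in expectation.*

Here "secure" means that every PNE is weakly Pareto-dominated by one with the stated welfare. This extends the equilibrium selection used for PRA. Spillovers may account for all of a creator's quality: undirected networks and scaling laws both have $\rho=k=2$. For two further classes we bound the welfare of *every* PNE (Theorem 5).

**2) A Constraint on All Stable Mechanisms.** We show that a weak form of provisional allocation is unavoidable.

**Theorem 2 (Informal; see Theorem 6).** *For any stable mechanism and any strictly increasing sequence of quality profiles, there are shares summing to at most 3 that no creator exceeds along the sequence.*

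The mechanism need not be continuous, monotone, anonymous, or even measurable.

**3) Matching Lower Bounds.** For fixed integer $k$, no randomized stable mechanism improves on the order $\rho^k\log 2R$ in the worst case, even at its best equilibrium (Theorem 7). If the platform knows only that $1\le FB\le N$, where $N$ is the number of creators, the optimal ratio is $\Theta(\log N)$ for all fixed $\rho\ge3$ and $k\ge2$ (Theorem 8).

Complete proofs appear in the appendices.

### 1.2 Related Work

Two lines of research are closest to this paper.

**Stability and spillovers.** Ben-Porat and Tennenholtz (2018) make equilibrium existence a design requirement for recommender systems. Ohayon et al. (2026) derive the PRA form from five axioms, for twice continuously differentiable mechanisms. Theorem 6 draws a weaker conclusion from stability alone, which is what allows lower bounds against every stable mechanism. Chen, Roughgarden, and Valiant (2010) and Gopalakrishnan, Marden, and Wierman (2014) derive structure from universal equilibrium existence in cost sharing. Dasaratha, Golub, and Shah (2024) study optimal contracts under known spillovers. Our existence proof combines increasing differences (Topkis 1998) with a shared constraint in the sense of Rosen (1965).

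**Budgeted incentives with unknown costs.** Paying a common rate per unit of value is central to budget-feasible procurement (Singer 2010). Anagnostides et al. (2026) give cost-oblivious payment rules with constant or logarithmic price of anarchy, when actions are observed and the platform has access to a submodular value function. Here efforts are hidden, the technology is unknown, and efforts are complements. Guessing a scale from a geometric grid is standard (Balcan, Blum, and Mansour 2008). Anagnostides et al. also use it, and prove a single-agent logarithmic lower bound related to the telescoping step in our Theorem 7.

## 2 Model

We use the CCS model of Ohayon et al. (2026).

**Players and Costs.** Each creator $i\in[N]$ chooses an effort $x_i\in[0,1]$. Her cost $c_i:[0,1]\to[0,1]$ is $C^2$, convex and non-decreasing, with $c_i(0)=0$. We write $C(\mathbf x)=\sum_i c_i(x_i)$.

**Quality and Spillovers.** Her quality $Q_i:[0,1]^N\to[0,1]$ is $C^2$ and non-decreasing in every effort. Welfare is $SW(\mathbf x)=\sum_iQ_i(\mathbf x)$. We write $\partial_i$ for $\partial/\partial x_i$. An *instance* is a pair $(\mathbf Q,\mathbf c)$ that also satisfies the following.

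**Assumption 1 (Effort Complementarities).** $\partial_i\partial_jQ_i\ge0$ for all $j\ne i$.

**Mechanisms and Utility.** A mechanism is any map $\mathcal M:[0,1]^N\to[0,1]^N$ with $\sum_iM_i(\mathbf q)\le1$. Utilities are $U_i(\mathbf x)=M_i(\mathbf Q(\mathbf x))-c_i(x_i)$. The mechanism is *stable* if it has a PNE on every instance. Zero effort yields non-negative utility, so every PNE satisfies

$$c_i(x_i)\le M_i(\mathbf Q(\mathbf x))\ \text{ for all } i,\qquad\text{and hence}\qquad C(\mathbf x)\le1. \tag{1}$$

A PRA mechanism is $M_i(\mathbf q)=p_iq_i$, with $p_i\ge 0$ and $\sum_ip_i\le1$. The Tullock mechanism is $M_i(\mathbf q)=q_i/\sum_jq_j$, with equal shares at $\mathbf q=\mathbf 0$.

### 2.1 Measuring Spillovers

**Definition 1.** An instance has *spillover multiplier* $\rho\ge1$ if $\partial_iSW\le\rho\,\partial_iQ_i$ everywhere, for every $i$. It has *degree* $k\ge1$ if $SW(s\mathbf x)\ge s^kSW(\mathbf x)$ for all $\mathbf x$ and $s\in[0,1]$. We denote by $\mathcal G(\rho,k)$ the class of instances with both properties.

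The multiplier bounds the ratio of social to private returns. It does not limit how much of her quality a creator owes to others. The two examples of Ohayon et al. illustrate this.

**Example 1 (Scaling Laws).** Let $Q_i=x_iA(X)$, where $X=\sum_jx_j$, the function $A$ is non-negative, non-decreasing and concave, and Assumption 1 holds. Then $\partial_iSW=A+XA'\le2A\le2\,\partial_iQ_i$, and $A(sX)\ge sA(X)$. The instance lies in $\mathcal G(2,2)$.

**Example 2 (Graphs).** Let $Q_i=x_iA_i(\mathbf x)$, where $A_i(\mathbf x)=a_i+\sum_{j\ne i}w_{ij}x_j$ and all coefficients are non-negative. Then $\partial_iSW=a_i+\sum_{j\neq i}(w_{ij}+w_{ji})x_j$. If $w_{ji}\le\sigma w_{ij}$ for all $i\neq j$, the instance lies in $\mathcal G(1+\sigma,2)$. In particular, undirected networks lie in $\mathcal G(2,2)$.

### 2.2 The Platform's Design Problem

**Definition 2.** A stable mechanism *secures* welfare $v$ on an instance if, for every PNE $\mathbf x$, there is a PNE $\mathbf x'$ with $SW(\mathbf x')\ge v$ and $U_i(\mathbf x')\ge U_i(\mathbf x)$ for all $i$.

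Under PRA, the greatest equilibrium maximizes welfare and every creator's utility among all PNEs (Ohayon et al. 2026, Proposition 2). The largest welfare that a PRA mechanism secures is therefore exactly the objective of that paper.

Define $FB=\max\{SW(\mathbf x):C(\mathbf x)\le1\}$. The group-penalty contract of Holmström (1982) shows that this is the value of the full-information design problem.

**Proposition 1.** *No PNE of any mechanism has welfare above $FB$. For each instance, some stable mechanism secures $FB$.*

A platform with less information knows only a class of instances. It draws a stable mechanism at random and announces it before efforts are chosen. This lottery is *$\alpha$-competitive* on the class if the expected secured welfare is at least $FB/\alpha$ on every instance in it.

### 2.3 Failure of Existing Mechanisms

PRA and Tullock can both lose nearly all welfare on networks that are almost undirected.

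**Proposition 2.** *Fix $\lambda\in(1,2]$. There are arbitrarily large graph instances, with linear costs and $w_{ji}\le\lambda^3w_{ij}$, in which:*

1. *$FB=\Omega(N/\log N)$;*
2. *every PNE of every PRA mechanism has welfare $0$;*
3. *every PNE of the Tullock mechanism has welfare at most $19/(\lambda-1)$.*

Under Tullock, each community is displaced by a slightly less productive one that draws on its content. The outcome unravels much as in the traveler's dilemma (Basu 1994).

There is also a simple obstacle for any mechanism that, like PRA, never lowers a reward when a quality rises.

**Observation 1.** *A lottery over mechanisms that are non-decreasing in all qualities is at best $N$-competitive, even with no spillovers and $FB=1$.*

Indeed, let a uniformly random creator $h$ have $Q_h=c_h=x_h$, and let all other qualities be zero. By (1), equilibrium welfare is at most $M_h(\mathbf 1)$, whose mean is at most $1/N$.

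## 3 Overbooked Allocation Mechanisms

### 3.1 Defining the Family

**Definition 3.** The *overbooked mechanism* with rates $\mathbf p\in[0,\infty)^N$ is

$$M_i(\mathbf q)=\begin{cases}p_iq_i&\text{if }\sum_jp_jq_j\le1,\\0&\text{otherwise.}\end{cases}$$

For a *quota* $T>0$, we denote by $\mathcal O_T$ the member with all rates equal to $1/T$.

When $\sum_ip_i\le1$, the second case never occurs and we recover PRA. The mechanism $\mathcal O_T$ pays $1/T$ per unit of quality as long as total quality is at most $T$. Unlike in a contest, an entrant cannot profit by diluting the incumbents' rate.

### 3.2 Game-Theoretic Properties

Write $\pi_i(\mathbf x)=p_iQ_i(\mathbf x)-c_i(x_i)$. A profile $\mathbf x$ is *affordable* if $\sum_jp_jQ_j(\mathbf x)\le1$. It is *sustainable* if it is affordable and $\pi_i(\mathbf x)\ge\pi_i(t,\mathbf x_{-i})$ for all $i$ and all $t\le x_i$. A sustainable profile is *maximal* if no other sustainable profile is coordinatewise at least as large.

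**Theorem 3 (Stability and Selection).** *Every overbooked mechanism is stable. Moreover, for every affordable PNE $\mathbf x$ there is a maximal sustainable profile $\mathbf x'\ge\mathbf x$ that is a PNE and satisfies $U_i(\mathbf x')\ge U_i(\mathbf x)$ for all $i$.*

The cap destroys supermodularity, but only for upward deviations. A downward deviation from an affordable profile is always affordable, and complementarities make it less attractive as others work more. This one-sided property is enough.

## 4 Welfare Guarantees from a Single Number

### 4.1 Bounded Spillover Multiplier

**Theorem 4.** *Consider an instance with spillover multiplier $\rho$.*

1. *If some profile $\mathbf y$ has $SW(\mathbf y)\ge T$ and $C(\mathbf y)\le b$, then $\mathcal O_T$ secures $(1-\rho b)T$.*
2. *Suppose that the instance also has degree $k$, and that $0<F\le FB$. For $T=\big(\tfrac{k}{(k+1)\rho}\big)^kF$, the mechanism $\mathcal O_T$ secures $F/\Gamma$, where*
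$$\Gamma=(k+1)(1+1/k)^k\rho^k\le e(k+1)\rho^k.$$

For scaling laws and undirected networks, the quota $T=FB/9$ secures $FB/27$. On the instances of Proposition 2, the guarantee is a constant fraction of $FB$.

*Proof Sketch.* Take a maximal sustainable profile. Among the affordable profiles above it, maximize $SW/(\rho T)-C$. At the maximizer, each creator's contribution to welfare justifies her extra cost at rate $1/(\rho T)$. At least a $1/\rho$ fraction of that contribution appears in her own quality, so the maximizer is sustainable at rate $1/T$. By maximality, it is the profile we started from. Comparing it with a profile that exactly fills the quota gives the bound. ∎

**Corollary 1.** *Let $F>0$ and $R\ge1$. On the instances of $\mathcal G(\rho,k)$ with $F/R\le FB\le F$, a random quota is $2\Gamma(1+\log_2R)$-competitive.*

### 4.2 Guarantees for Every Equilibrium

Theorem 4 needs equilibrium selection, because zero effort is a PNE of every mechanism when no creator can produce alone. In the next two classes, selection is unnecessary. The first contains the instances covered by the bounded-spillover theorem of Ohayon et al.

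**Theorem 5.** *Let $\mathbf x$ be any PNE of $\mathcal O_T$.*

1. *If each $Q_i$ is concave in $x_i$ and $Q_i(\mathbf z)\le(1+\beta)Q_i(z_i,\mathbf 0_{-i})$ for all $\mathbf z$, then $SW(\mathbf x)\ge\min\{T,\ FB/(1+\beta)-T\}$.*
2. *In a graph instance with multiplier $\rho$, all $a_i>0$, and costs $c_i(z)=\theta_iz^r$ with $r\ge2$, we have $SW(\mathbf x)\ge\min\{T,\ FB-\rho T\}$.*

With the quota that equates the two terms, every PNE is within a factor $2(1+\beta)$ of the first best in the first case. The factor is $1+\rho$ in the second case, which is 3 on undirected networks.

## 5 Limits of All Stable Mechanisms

### 5.1 Provisional Shares Along Chains

A *chain* is a finite sequence $\mathbf q^0,\dots,\mathbf q^L\in[0,1]^N$ in which each coordinate is either constant or strictly increasing.

**Theorem 6.** *For every stable mechanism $\mathcal M$ and every chain,*
$$\sum_{i=1}^N\ \max_{0\le\ell\le L}M_i(\mathbf q^\ell)\le3.$$

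Without stability, this sum can equal $N$. A stable mechanism may reuse its budget across incomparable quality profiles, as overbooking does. It cannot keep passing the budget to new creators as all qualities rise.

*Proof Sketch.* An arbitrary mechanism can create equilibria at unexpected quality profiles. We therefore confine every profile to one curve through the chain. With a small linear cost, each creator has a unique favorite point on the curve. Among those whose favorite is not the starting point, take the creator whose favorite comes first. We pair her with each of the others in an instance where she can always steer the outcome to that point. The partner can pay a nearly fixed cost to push further. A PNE exists only if the partner already receives half of her own favorite reward there. These creators account for at most two budgets, and the rest for one. ∎

This extends the instability of winner-takes-all and Tullock to any rule that rewards a clear leader.

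**Corollary 2.** *Suppose that for some $K\ge1$, we have $M_i(\mathbf q)>3/N$ whenever $\mathbf q$ is positive and $q_i\ge Kq_j$ for all $j\ne i$. Then $\mathcal M$ is unstable.*

### 5.2 Matching Lower Bounds

Both results below hold even if each mechanism is credited with its *best* PNE.

**Theorem 7.** *Let $1\le k\le\rho\le N$ be integers, $0<F\le\rho$, and $R\ge1$. If a lottery over stable mechanisms is $\alpha$-competitive on the instances of $\mathcal G(\rho,k)$ with $F/R\le FB\le F$, then*
$$\alpha\ge\frac18\Big(\frac{\rho}{6k}\Big)^k\big(1+\lfloor\log_2R\rfloor\big).$$

Together with Corollary 1, the optimal ratio on this class is $\Theta_k(\rho^k\log2R)$. Taking $k=R=1$ and $\rho=N$ shows that some restriction on spillovers is necessary. Without one, stable mechanisms lose a factor $\Omega(N)$ even when $FB$ is known exactly.

Theorem 7 obtains its logarithm by scaling qualities down. The logarithm also appears when welfare is large and the number of productive creators varies.

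**Theorem 8.** *If a lottery over stable mechanisms is $\alpha$-competitive on the instances of $\mathcal G(3,2)$ with $1\le FB\le N$, then $\alpha\ge(\log_{10}N-2)/37$.*

Corollary 1 with $F=R=N$ matches this bound up to a constant.

## 6 Discussion and Future Work

When the spillover multiplier and the degree are bounded, one number replaces knowledge of the network and of the costs, at a constant loss in welfare. In the worst case, no stable mechanism makes substantially better use of that information.

The guarantee has a price. Overbooking is discontinuous at the quota, and Observation 1 shows that some failure of monotonicity is necessary. The platform could instead refuse any increase that would exceed the quota, which leaves the affordable equilibria unchanged. Handling noisy quality measurements remains open.

Theorem 4 does not provide an efficient way for creators to find a Pareto-better equilibrium. It would be useful to identify further classes, like those of Theorem 5, in which they need not coordinate. We also do not know the best constant for undirected networks, or the optimal ratio of deterministic mechanisms when $FB$ is unknown. Finally, the instances in Theorems 7 and 8 are not graph instances, so better ratios may be possible on graphs.

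## A Proofs Omitted From Section 2

**Proof of Proposition 1.** The upper bound follows from (1). Let $\mathbf y$ have the least total cost among the profiles attaining $FB$, and call $\mathbf Q(\mathbf y)$ the target. Pay each creator $i$ the amount $c_i(y_i)$ at the target, and pay nothing elsewhere.

This fixed mechanism is stable. On an arbitrary instance, if $\mathbf 0$ is not a PNE, then some creator can profitably produce the target alone. Let her use the least effort that does so. She is best-responding, and everyone else receives their largest possible reward at no cost.

On the original instance, $\mathbf y$ is a PNE, since a profitable deviation would produce the target at lower cost. Any PNE that produces the target has welfare $FB$. Any other PNE gives everyone utility zero, as $\mathbf y$ does. ∎

**Proof of Proposition 2.**

*Construction.* Take an even $n\ge4$ and $L=\lceil\log_\lambda n\rceil$ groups $G_1,\dots,G_L$ of size $n$, so that $N=nL$. Let $c_i(z)=2z/n$ and $a_i=0$. For distinct $i\in G_g$ and $j\in G_h$, set $w_{ij}=b_{gh}/(3n)$, where

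$$b_{gh}=\begin{cases}\lambda^{g-2h}&\text{if }|g-h|\le1,\\0&\text{otherwise.}\end{cases}$$

Since $b_{gh}\le1$, qualities lie in $[0,1]$. Also $w_{ji}\le\lambda^3w_{ij}$, so the multiplier is at most 9. Full effort by half of $G_1$ costs 1. Hence $FB\ge(n-2)/(12\lambda)=\Omega(N/\log N)$.

*PRA.* Suppose that the set $S$ of creators with positive effort in a PNE is non-empty. Each $i\in S$ has $p_iA_i\ge2/n$ by (1), and $A_i\le|S|/(3n)$. Thus $\sum_{i\in S}p_i\ge6$, a contradiction.

*Tullock.* Let $\mathbf x$ be a PNE with welfare $W$. We may assume $W>9$. By (1), total effort is at most $n/2$. For every creator $u$,

$$\partial_u\frac{Q_u}{SW}=\frac{A_u}{W}\Big(1-\frac{x_u\,\partial_uSW}{W}\Big),\qquad 0\le x_u\,\partial_uSW\le9Q_u\le9.$$

Let $G_g$ be the first group that contains a creator $i$ with $x_i>0$. If $g=L$, then $W\le\lambda^{-L}(n/2)^2/(3n)<1$. So $g<L$, and some $j\in G_{g+1}$ has $x_j<1$. The first-order conditions of $i$ and $j$ give

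$$A_i\ge2W/n\ge(1-9/W)A_j.$$

Groups before $G_g$ exert no effort, and $b_{g+1,h}\ge\lambda b_{gh}$ for all $h\ge g$. Allowing for the omission of $x_j$ from $A_j$, we get

$$A_j\ge\lambda A_i-\frac1{3n}\ge\Big(\lambda-\frac1{6W}\Big)A_i.$$

Therefore $1\ge(1-9/W)(\lambda-1/(6W))\ge\lambda-19/W$, which gives $W\le19/(\lambda-1)$. ∎

## B Proofs Omitted From Section 3

By Assumption 1, $\pi_i$ has increasing differences in $x_i$ and $\mathbf x_{-i}$. So if $\mathbf x$ is sustainable and $\mathbf z\ge\mathbf x$, then

$$\pi_i(x_i,\mathbf z_{-i})\ge\pi_i(t,\mathbf z_{-i})\qquad\text{for all } i \text{ and } t\le x_i. \tag{2}$$

**Proof of Theorem 3.**

*Step 1 (maximal sustainable profiles are equilibria).* Let $\mathbf x$ be maximal sustainable. Then $U_i(\mathbf x)=\pi_i(\mathbf x)\ge\pi_i(0,\mathbf x_{-i})\ge0$, so no deviation to an unaffordable profile is profitable.

Suppose that $i$ has a profitable affordable deviation. Let $z_i$ maximize $\pi_i(\cdot,\mathbf x_{-i})$ over the compact set of her efforts that keep the profile affordable, and put $\mathbf z=(z_i,\mathbf x_{-i})$. Sustainability of $\mathbf x$ forces $z_i>x_i$. At $\mathbf z$, creator $i$ gains nothing from a lower effort, by the choice of $z_i$. Neither does any other creator, by (2). Thus $\mathbf z$ is sustainable, contradicting maximality.

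*Step 2 (existence).* By continuity, the set of sustainable profiles is compact. Given a sustainable $\mathbf x$, maximizing total effort over the sustainable profiles above it therefore yields a maximal one. If $\mathbf 0$ is affordable, it is sustainable, and Step 1 gives a PNE. Otherwise no profile is affordable, nobody is ever paid, and $\mathbf 0$ is a PNE.

*Step 3 (selection).* An affordable PNE $\mathbf x$ is sustainable, because lowering an effort preserves affordability. Take a maximal sustainable $\mathbf x'\ge\mathbf x$. It is a PNE by Step 1, and

$$U_i(\mathbf x')=\pi_i(\mathbf x')\ge\pi_i(x_i,\mathbf x'_{-i})\ge\pi_i(\mathbf x)=U_i(\mathbf x).\qquad∎$$

## C Proofs Omitted From Section 4

Throughout this appendix, $\pi_i=Q_i/T-c_i$ and $\Psi=SW/(\rho T)-C$.

**Proof of Theorem 4.**

*Part 1.* An unaffordable PNE has welfare above $T$, so it meets the bound itself. By Theorem 3, it suffices to prove the bound for a maximal sustainable profile $\mathbf x$.

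Let $\mathbf z$ maximize $\Psi$ over the compact set $D=\{\mathbf z\ge\mathbf x:SW(\mathbf z)\le T\}$. We claim that $\mathbf z$ is sustainable. For $t\in[x_i,z_i]$, the profile $(t,\mathbf z_{-i})$ lies in $D$. Optimality of $\mathbf z$ and the integrated multiplier bound give

$$c_i(z_i)-c_i(t)\le\frac{SW(\mathbf z)-SW(t,\mathbf z_{-i})}{\rho T}\le\frac{Q_i(\mathbf z)-Q_i(t,\mathbf z_{-i})}{T}.$$

That is, $\pi_i(\mathbf z)\ge\pi_i(t,\mathbf z_{-i})$. For $t<x_i$, combine the case $t=x_i$ with (2). This proves the claim, and maximality gives $\mathbf z=\mathbf x$.

Now consider the coordinatewise maximum $\mathbf x\vee s\mathbf y$ for $s\in[0,1]$. Its welfare is at most $T$ at $s=0$ and at least $T$ at $s=1$. Some profile $\mathbf v$ on this path has $SW(\mathbf v)=T$. It lies in $D$, and $C(\mathbf v)\le C(\mathbf x)+b$. Hence

$$\frac{SW(\mathbf x)}{\rho T}-C(\mathbf x)=\Psi(\mathbf x)\ge\Psi(\mathbf v)\ge\frac1\rho-C(\mathbf x)-b,$$

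which rearranges to $SW(\mathbf x)\ge(1-\rho b)T$.

*Part 2.* Let $\mathbf y^\star$ attain $FB$, and put $b=k/((k+1)\rho)$. Convexity and $c_i(0)=0$ give $C(b\mathbf y^\star)\le b$. The degree bound gives $SW(b\mathbf y^\star)\ge b^kF=T$. By Part 1, $\mathcal O_T$ secures $T/(k+1)=F/\Gamma$. ∎

**Proof of Corollary 1.** Draw $m$ uniformly from $\{0,\dots,\lfloor\log_2R\rfloor\}$, and use the quota of Theorem 4 for the estimate $F_m=2^mF/R$. One value of $m$ satisfies $F_m\le FB<2F_m$, and its quota secures at least $FB/(2\Gamma)$. ∎

**Proof of Theorem 5.** Assume $SW(\mathbf x)<T$. Small deviations are then affordable, so $x_i$ is a local maximizer of $\pi_i(\cdot,\mathbf x_{-i})$. In both parts this function is concave, so $x_i$ maximizes it on $[0,1]$. Let $\mathbf y$ attain $FB$.

*Part 1.* We have

$$\frac{SW(\mathbf x)}T\ge\sum_i\pi_i(\mathbf x)\ge\sum_i\pi_i(y_i,\mathbf x_{-i})\ge\sum_i\frac{Q_i(y_i,\mathbf 0_{-i})}T-1\ge\frac{FB}{(1+\beta)T}-1.$$

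*Part 2.* Let $\mathbf z$ maximize $\Psi$ on $[0,1]^N$. Comparing with $\mathbf y$ gives $SW(\mathbf z)\ge FB-\rho T$, so it suffices to show $\mathbf x\ge\mathbf z$. Whenever $z_i>0$, optimality gives

$$c_i'(z_i)\le\frac{\partial_iSW(\mathbf z)}{\rho T}\le\frac{A_i(\mathbf z)}T.$$

Suppose that $s=\min\{x_i/z_i:z_i>0\}$ is less than 1, and let $i$ attain the minimum. Then $x_i<1$ and $\mathbf x\ge s\mathbf z$. Using $a_i>0$ and $r\ge2$,

$$c_i'(x_i)\ge\frac{A_i(\mathbf x)}T>\frac{sA_i(\mathbf z)}T\ge s\,c_i'(z_i)\ge c_i'(sz_i)=c_i'(x_i),$$

a contradiction. ∎

## D Proofs Omitted From Section 5

**Proof of Theorem 6.** We may assume $L\ge1$. Write $t_+=\max\{t,0\}$.

*Step 1 (a curve through the chain).* We construct a $C^2$ curve $\gamma:[-1,1]\to[0,1]^N$ that has non-decreasing convex coordinates, equals $\mathbf q^0$ on $[-1,0]$, and visits every $\mathbf q^\ell$.

Start with the constant function $\mathbf q^0$ on $\mathbb R$, and set $t_0=0$. Suppose that the current function equals $\mathbf q^{\ell-1}$ at $t_{\ell-1}$, and is constant in the constant coordinates of the chain. The other coordinates of the chain increase strictly. So by continuity, there is $t_\ell>t_{\ell-1}$ at which the function is at most $\mathbf q^\ell$. Add $(t-t_{\ell-1})_+^3\,\mathbf v$, with $\mathbf v\ge\mathbf 0$ chosen to make the value at $t_\ell$ equal to $\mathbf q^\ell$. Values at $t\le t_{\ell-1}$ are unchanged. After $L$ steps, rescale time so that $t_L=1$.

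Let $u_i(\tau)=M_i(\gamma(\tau))$.

*Step 2 (favorite points).* For $\varepsilon\in(0,1/2)$, let $B_i(\varepsilon)$ be the set of maximizers of $u_i(\tau)-\varepsilon\tau$ on $[-1,1]$. It is non-empty, because the instance with $\mathbf Q(\mathbf x)=\gamma(2x_i-1)$ and all cost functions equal to $z\mapsto2\varepsilon z$ has a PNE.

If $\varepsilon<\varepsilon'$, $\tau\in B_i(\varepsilon)$ and $\tau'\in B_i(\varepsilon')$, then adding the two optimality inequalities gives $\tau\ge\tau'$. The open intervals $(\inf B_i(\varepsilon),\sup B_i(\varepsilon))$ are therefore pairwise disjoint, and only countably many are non-empty. We can thus choose an arbitrarily small $\varepsilon$ for which every $B_i(\varepsilon)$ is a singleton $\{\tau_i\}$. Note that

$$\sup_\tau u_i(\tau)\le u_i(\tau_i)+2\varepsilon. \tag{3}$$

*Step 3 (the earliest favorite point).* Let $J=\{j:\tau_j>0\}$. If $J\neq\emptyset$, choose $i\in J$ with the smallest $\tau_i$. We claim that

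$$u_j(\tau_i)\ge\tfrac12u_j(\tau_j)\qquad\text{for all }j\in J. \tag{4}$$

This is clear if $\tau_j=\tau_i$. Otherwise, put $\kappa=u_j(\tau_j)/2$, fix $\delta\in(0,1)$, and let $h(z)=\big((z-1+\delta)_+/\delta\big)^3$. Consider the instance

$$\mathbf Q(\mathbf x)=\gamma(\phi(\mathbf x)),\qquad\phi(\mathbf x)=-1+(1+\tau_i)x_i+(\tau_j-\tau_i)h(x_j),$$

with $c_i(z)=\varepsilon(1+\tau_i)z$, $c_j(z)=\kappa z$, and all other costs zero. The function $\phi$ takes values in $[-1,\tau_j]$. The qualities are $C^2$ and non-decreasing. Their only possibly non-zero mixed partials are

$$\partial_i\partial_j\mathbf Q=(1+\tau_i)(\tau_j-\tau_i)h'(x_j)\,\gamma''(\phi)\ge\mathbf 0.$$

So Assumption 1 holds, and the instance has a PNE $\mathbf x$.

Let $d=(\tau_j-\tau_i)h(x_j)\in[0,1)$. Creator $i$ can obtain any value $\tau\in[-1+d,\tau_i+d]$ of $\phi$, with utility $u_i(\tau)-\varepsilon\tau-\varepsilon(1-d)$. This interval contains her unique favorite point. Hence $\phi(\mathbf x)=\tau_i$, and creator $j$ has utility $u_j(\tau_i)-\kappa x_j$. There are two cases.

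- If $h(x_j)=0$, then $x_i=1$. By deviating to full effort, $j$ would obtain $u_j(\tau_j)-\kappa=\kappa$. Hence $u_j(\tau_i)\ge\kappa$.
- If $h(x_j)>0$, then $x_j>1-\delta$, and (1) gives $u_j(\tau_i)\ge(1-\delta)\kappa$.

Neither $\tau_i$ nor $\kappa$ depends on $\delta$. Letting $\delta\to0$ proves (4).

*Step 4 (summing).* For $j\notin J$, we have $u_j(\tau_j)=M_j(\mathbf q^0)$, and these terms sum to at most 1. By (4) and the budget constraint at $\gamma(\tau_i)$, the terms $u_j(\tau_j)$ with $j\in J$ sum to at most 2. With (3), we get $\sum_j\sup_\tau u_j(\tau)\le3+2N\varepsilon$. Let $\varepsilon\to0$. ∎

**Proof of Corollary 2.** For $m\in[N]$, set $q^m_m=(2K)^{m-N}$ and $q^m_j=q^m_m/K$ for $j\ne m$. Every coordinate of $\mathbf q^{m+1}$ exceeds every coordinate of $\mathbf q^m$, so these vectors form a chain. But $\sum_mM_m(\mathbf q^m)>3$, which Theorem 6 forbids for a stable mechanism. ∎

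In the last two proofs, we give a finite family of instances that does not depend on the mechanism. We bound the average of $SW/FB$ over the family, for every stable mechanism and every choice of equilibria. For any lottery, the same bound then holds in expectation on at least one instance.

**Proof of Theorem 7.**

*Step 1 (the instances).* Let $L=\lfloor\log_2R\rfloor$. Let $\mathbf e$ have its first $\rho$ coordinates equal to $F/\rho\le 1$ and the rest equal to zero. For a $k$-element set $H\subseteq[\rho]$ and $m\in\{0,\dots,L\}$, define

$$\mathbf Q(\mathbf x)=2^{-m}\Big(\prod_{h\in H}x_h\Big)\mathbf e,\qquad c_i(z)=z/k\quad\text{for all } i.$$

This instance lies in $\mathcal G(\rho,k)$ and has $FB=2^{-m}F\in[F/R,F]$.

Fix a stable mechanism. Put $u_h(t)=M_h(t\mathbf e)$ and $\mu_h=\sup_{t\in[0,1]}u_h(t)$. Any finite set of points $t\mathbf e$, in increasing order, is a chain. Theorem 6 therefore gives $\sum_h\mu_h\le3$.

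*Step 2 (grouping the equilibria).* Fix $H$, and choose a PNE $\mathbf x^m$ for each $m$. Its ratio $SW/FB$ is $r_m=\prod_{h\in H}x^m_h$, and its quality vector is $t_m\mathbf e$ with $t_m=2^{-m}r_m$.

Group the indices with $t_m>0$ by the integer $d$ for which $2^{-d-1}<t_m\le2^{-d}$. Call the largest index $m^\star$ in a group its *representative*. The sum of $r_m$ over the group is at most $2^{m^\star-d+1}<4r_{m^\star}$.

*Step 3 (telescoping).* Take the representatives whose $d$ has a given parity, and list them as $m_1,m_2,\dots$ in increasing order of $t$. With the convention $t_{m_0}=0$, we have $t_{m_{n-1}}\le t_{m_n}/2$. At $\mathbf x^{m_n}$, any $h\in H$ can move the quality vector to $t_{m_{n-1}}\mathbf e$ by giving up at least half of her effort. This is not profitable, so

$$u_h(t_{m_n})-u_h(t_{m_{n-1}})\ge\frac{x_h^{m_n}}{2k}.$$

Summing over $n$ gives $\sum_nx_h^{m_n}\le2k\mu_h$. Therefore

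$$\sum_nr_{m_n}\le\prod_{h\in H}\sum_nx_h^{m_n}\le\prod_{h\in H}2k\mu_h.$$

The two parities and Step 2 together yield $\sum_{m=0}^Lr_m\le8\prod_{h\in H}2k\mu_h$.

*Step 4 (averaging).* By Maclaurin's inequality, the average of $\prod_{h\in H}\mu_h$ over all $k$-element subsets of $[\rho]$ is at most $\big(\frac1\rho\sum_{h\le\rho}\mu_h\big)^k\le(3/\rho)^k$. The average of $SW/FB$ over all pairs $(H,m)$ is thus at most $8(6k/\rho)^k/(L+1)$. ∎

**Proof of Theorem 8.**

*Step 1 (the instances).* We may assume $N>100$. Let $L$ be the largest integer with $\sum_{m=1}^L10^m\le N$, so that $L>\log_{10}N-2$. Fix disjoint groups $G_1,\dots,G_L$ with $|G_m|=10^m$, and let $\psi(z)=z/(1+z)$.

In instance $m$, every cost function is $z\mapsto10^{-m}z$. Writing $s$ for the average effort in $G_m$, the qualities are

$$Q_i(\mathbf x)=\frac{m}{4NL}+\begin{cases}\frac14x_is&\text{if }i\in G_m,\\[2pt]\frac12\psi(2^{m-\ell}s^2)&\text{if }i\in G_\ell,\ \ell<m,\\[2pt]0&\text{otherwise.}\end{cases}$$

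These functions are smooth, non-decreasing and $[0,1]$-valued, and they satisfy Assumption 1. Concavity of $\psi$ and $\psi(0)=0$ give degree 2. Since $\psi'\le1$ and $\sum_{\ell<m}10^\ell2^{m-\ell}\le10^m/4$,

$$SW\le\tfrac14+\tfrac38\,10^ms^2,\qquad\partial_iSW\le\tfrac34s\le3\,\partial_iQ_i\quad\text{for }i\in G_m.$$

Other efforts have no effect, so the instance lies in $\mathcal G(3,2)$. Full effort by $G_m$ costs 1, so $1\le10^m/4\le FB\le N$.

Fix a stable mechanism and a PNE of each instance. Let $s_m$ be its average effort in $G_m$, and let $\mathbf q^m$ be its quality vector. By the bounds above and (1),

$$\frac{SW}{FB}\le10^{-m}+\tfrac32s_m^2,\qquad\sum_{i\in G_m}M_i(\mathbf q^m)\ge s_m. \tag{5}$$

*Step 2 (productive equilibria are ordered).* Suppose that $\ell<m$ and $2^{m-\ell}s_m^2\ge1$. We claim that $\mathbf q^m$ exceeds $\mathbf q^\ell$ in every coordinate. The constant term increases strictly, so it suffices to compare the remaining terms.

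- For $i\in G_g$ with $g<\ell$, we have $2^{m-g}s_m^2\ge2^{\ell-g}\ge2^{\ell-g}s_\ell^2$.
- For $i\in G_\ell$, the term in $\mathbf q^m$ is at least $\frac12\psi(1)=\frac14$, and the term in $\mathbf q^\ell$ is at most $\frac14$.
- For every other $i$, the term in $\mathbf q^\ell$ is zero.

*Step 3 (applying Theorem 6).* For an integer $r\ge1$, let $K_r=\{m:2^{-r}<s_m\le2^{1-r}\}$. Split $K_r$ into its $2r$ residue classes modulo $2r$. By Step 2, the vectors $\mathbf q^m$ in each class form a chain. The groups are disjoint, so (5) and Theorem 6 bound the sum of $s_m$ over a class by 3. Hence

$$\sum_{m=1}^Ls_m^2\le\sum_{r\ge1}2^{1-r}\cdot6r=24.$$

By (5), the ratios $SW/FB$ of the $L$ instances sum to at most $\frac19+36<37$. Their average is less than $37/L$. ∎
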